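# The Price of Continuity in Prescribed Performance Attitude Formation on Tree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, the worst-case angular speed and torque needed to keep the orientation errors of a tree of rigid bodies inside a common prescribed funnel. The bodies start at rest, with errors bounded by a fixed level strictly between the final and initial widths of the funnel. A controller has $m$ modes if it chooses, at the initial time, among $m$ closed-loop behaviors, each continuous on an open set of initial orientations. Let $\lambda_m$ be the largest integer such that the tree contains $m$ edge-disjoint paths of that length. We prove that the optimal speed has order $1+\lambda_m$ and the optimal torque has order $(1+\lambda_m)^2$. Thus every continuous controller needs a torque quadratic in the diameter, whereas $N$ modes control $N$ bodies with an effort bounded independently of $N$. The lower bounds cover centralized controllers that know the model. The upper bounds are attained by a robust, model-free protocol that communicates along the tree.

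## 1 Introduction

Prescribed performance control [2] and funnel control [3] let a designer fix the transient of a multi-agent system without knowing its dynamics. Verginis, Nikou and Dimarogonas [1] applied this idea to rigid bodies with a tree sensing graph. Their continuous protocol reduces the orientation errors at any prescribed rate, provided that no error is initially a half turn. Distance formations have since been treated on rigid graphs [4] and for higher-order agents [5].

The inputs in [1] are bounded, but no explicit bound is given, and saturation limits are left to gain tuning. This raises a basic question: how much effort does an orientation funnel demand from a large tree, whatever the controller?

For vehicle strings, control effort and performance are known to deteriorate with size [6, 7]. Those arguments are Euclidean. On $\mathbb{SO}(3)$ every attitude is within a half turn of every other, and Dirac's belt trick can remove the twist accumulated along a chain. The classical obstruction to continuous attitude stabilization [8], which hybrid protocols overcome on trees [9], does not answer the question either, because the relative orientations allowed by the funnel form a contractible set.

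We show that an obstruction nevertheless survives inside the funnel, and we determine its size. Consider agents that start at rest, a fixed margin inside a common funnel that eventually excludes their worst initial errors. The results are as follows.

1. With $m$ continuous modes, the optimal worst-case speed has order $1+\lambda_m$ and the optimal torque has order $(1+\lambda_m)^2$, on every tree (Theorem 2). For a chain of $N$ agents, $\lambda_m=\lfloor (N-1)/m\rfloor$.
2. Continuous controllers, including that of [1] with any gains, need torque of order $D^2$, where $D$ is the diameter. We find their optimal speed up to an additive constant. The lower bounds keep their order if the funnel is imposed at a single instant (Proposition 1).
3. A model-free protocol with communication attains both optimal orders under bounded disturbances and under velocity noise that is bounded together with its derivative (Theorem 1).

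For rotations about one axis, the optimal torque has order $D$ for every $m$. Three-dimensional rotations are therefore harder than planar ones for continuous controllers, and easier for controllers with enough modes.

Counting continuous rules on an open cover is Farber's approach to motion planning [10], and average path length was added to it in [11]. Our lower bound follows Gromov's principle that high-dimensional homology classes of a loop space require long loops [12, Theorem 7.3]. It uses Bott–Samelson families [13], the evaluation maps underlying Chen's iterated integrals (see [14]), and the Lusternik–Schnirelmann product argument. The closest precedent for our upper bound is the work of Ferry and Weinberger [15] on Lipschitz homotopies with constants independent of the domain. There the Lipschitz constant may grow by a fixed factor, which a funnel need not allow, and a single map is deformed. To our knowledge, the quadratic torque bound and the tradeoff between modes and effort are new.

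## 2 Notation and Preliminaries

For $x,y\in\mathbb R^3$, let $S(x)y=x\times y$. We identify $\mathbb R^3$ with the pure quaternions and fix a unit vector $\mathbf i\in\mathbb S^2$. The unit quaternions form $\mathbb S^3$, and $\Pi:\mathbb S^3\to\mathbb{SO}(3)$ is the double cover. Put $E(x)=\exp(x/2)$, so that $\Pi(E(x))=\exp S(x)$. Its smooth inverse is $\operatorname{Log}:\mathbb S^3\setminus\{-1\}\to\{\|x\|<2\pi\}$.

Lengths on $\mathbb S^3$, and the resulting bi-invariant distance $d$, are **twice** the usual ones. Thus $d(q,-q)=2\pi$, and the speed of a curve is the norm of its angular velocity $2q^{-1}\dot q$. If $d(q,q')\le\pi$, then $d(q,q')$ is the rotation angle between $\Pi(q)$ and $\Pi(q')$. Polygons have shortest geodesics as sides.

### 2.1 Prescribed Performance Control

We use the standard barrier $\Phi_\varrho(x)=x/(\varrho^2-\|x\|^2)$ on the ball $\|x\|<\varrho$. Suppose that a differentiable curve in this ball satisfies $x^\top\dot x\le\|x\|(A-\kappa\|\Phi_\varrho(x)\|)$ for constants $A,\kappa>0$. Since $\|\Phi_\varrho(x)\|$ is an increasing function of $\|x\|$, it follows that
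$$\|\Phi_\varrho(x(t))\|\le\max\{\|\Phi_\varrho(x(0))\|,\ A/\kappa\}.\tag{1}$$

### 2.2 Curves on the Three-Sphere

The first lemma is a discrete belt trick. It reflects the familiar instability of great circles.

**Lemma 1.** *Let $L\ge3$ and $0<b<\pi$. The polygons $(q_0,\dots,q_L)$ in $\mathbb S^3$ with $q_0=q_L=1$ and all sides shorter than $b$ form a path-connected set.*

**Proof.** Left multiplication by $q_0^{-1}$ reduces the claim to closed polygons with a free base point. These form an open subset of $(\mathbb S^3)^L$, whose components are path connected and relatively closed. On each component, the length of the longest side attains a minimum $a$, because its sublevel sets below $b$ are compact. Take a minimizer with the fewest sides of length $a$, and suppose that $a>0$.

If a side of length $a$ meets a shorter side, moving their common vertex slightly along the longer side contradicts this choice. So all sides have length $a$. If the unit tangents of the two sides leaving a vertex are not opposite, moving that vertex along their sum shortens both sides, which is again a contradiction.

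Hence all vertices lie on one great circle. Take a unit vector $w\in\mathbb R^4$ orthogonal to its plane. The deformation $q_j\mapsto q_j\cos s+w\sin s$ shortens every side, a final contradiction. Thus $a=0$, and every component meets the connected set of constant polygons. ∎

For $a=(a_1,\dots,a_n)\in(\mathbb S^2)^n$, define
$$\gamma_a(s)=(-1)^{j-1}E\big(2\pi(ns-j+1)a_j\big),\qquad s\in\big[\tfrac{j-1}n,\tfrac jn\big].$$
This curve describes $n$ successive full turns. It runs from $1$ to $(-1)^n$ with speed $2\pi n$.

Call $(z_1,\dots,z_n)\in(\mathbb S^3)^n$ an *itinerary* if consecutive entries of $(1,z_1,\dots,z_n,(-1)^n)$ are distinct. Write $\mathbf a=(a^1,\dots,a^m)$ for a point of $\mathcal M=((\mathbb S^2)^n)^m$.

**Lemma 2.** *For $\mu=1,\dots,m$, let $c^\mu_{\mathbf a}:[0,1]\to\mathbb S^3$ be a continuous family indexed by $\mathcal M$. Suppose that it is homotopic to the family $\gamma_{a^\mu}$ through families with the same endpoints. Then, for every itinerary, there is an $\mathbf a$ such that each of the $m$ curves $c^\mu_{\mathbf a}$ visits $z_1,\dots,z_n$ in this order.*

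**Proof.** Let $\Delta=\{0<s_1<\dots<s_n<1\}$ and $W=\mathcal M\times\Delta^m$. Consider
$$\mathrm{ev}:\overline W\to(\mathbb S^3)^{nm},\qquad \mathrm{ev}(\mathbf a,s)=\big(c^\mu_{\mathbf a}(s^\mu_j)\big)_{\mu,j}.$$
Both $W$ and the target are orientable manifolds of dimension $3nm$, and $\overline W$ is compact.

Let $\Sigma$ consist of the points of the target for which one of the $m$ groups of entries is not an itinerary. It is a finite union of closed submanifolds of codimension three, so its complement is connected. Throughout the homotopy, $\mathrm{ev}$ maps $\partial W$ into $\Sigma$. The Brouwer degree of $\mathrm{ev}$ over a point outside $\Sigma$ is therefore independent of that point and of the stage of the homotopy [16, Ch. VIII].

We compute it for the families $\gamma_{a^\mu}$, with $z_j=(-1)^{j-1}\mathbf i$ in every group. The real part of $\gamma_a(s)$ vanishes only at the $n$ times $s=(j-\frac12)/n$, where $\gamma_a(s)=(-1)^{j-1}a_j$. The only preimage is thus $s^\mu_j=(j-\frac12)/n$, $a^\mu_j=\mathbf i$. Near it, $\mathrm{ev}$ is a product of polar coordinate charts. The degree is $\pm1$, so every point outside $\Sigma$ has a preimage in $W$. ∎

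### 2.3 Graph Theory

Let $\mathcal G$ be a tree with $N\ge2$ vertices and diameter $D$. Define
$$\lambda_m=\max\{r:\ \mathcal G\text{ contains }m\text{ edge-disjoint paths with }r\text{ edges each}\},$$
with $\lambda_m=0$ for $m\ge N$. Then $\lambda_1=D$ and $\lambda_m\le(N-1)/m$. We write $\Lambda=1+\lambda_m$.

Root the tree at vertex $1$. Let $\mathrm{pa}(i)$ be the parent of $i$, with $\mathrm{pa}(1)=1$. A vertex is *tall* if it has a descendant $\Lambda$ levels below it.

**Lemma 3.** *There are at most $(m-1)\Lambda$ tall vertices. A path descending from the root contains at most $\Lambda$ vertices that are not tall.*

**Proof.** Join every vertex that has children to one child whose subtree has maximal height. This partitions the vertices into descending paths, and the height of a vertex is the number of edges below it on its own path. A path with $\ell$ edges contains $\max\{0,\ell-\Lambda+1\}\le\Lambda\lfloor\ell/\Lambda\rfloor$ tall vertices. It also contains $\lfloor\ell/\Lambda\rfloor$ edge-disjoint paths with $\Lambda$ edges. Since $\Lambda>\lambda_m$, there are at most $m-1$ of these in total.

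For the second claim, only the last $\Lambda$ vertices of a descending path can fail to be tall. ∎

## 3 Problem Formulation

We study the rotational part of the model of [1], with body frames at the centers of mass:
$$\dot R_i=R_iS(\omega_i),\qquad J_i\dot\omega_i+\omega_i\times J_i\omega_i=u_i+w_i(t).\tag{2}$$
The inertia matrices have eigenvalues in $[\underline J,\bar J]\subset(0,\infty)$. The disturbances are continuous, with $\|w_i\|\le\bar w$. Agent $i$ measures its orientation relative to its neighbors in $\mathcal G$. It also measures $\widetilde\omega_i=\omega_i+\eta_i(t)$, where $\eta_i$ is $C^1$ and $\|\eta_i\|,\|\dot\eta_i\|\le\bar\eta$. The *nominal* system has $w_i=\eta_i=0$.

For an edge $k=(k_1,k_2)$, the orientation error of [1] and its specification are
$$\psi_k=\tfrac12\operatorname{tr}\big[I_3-R_{k,\mathrm{des}}^\top R_{k_2}^\top R_{k_1}\big],\qquad \psi_k(t)<\rho(t)\quad\text{for all }t\ge0.\tag{3}$$

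**Assumption 1.** *The function $\rho$ is continuous and nonincreasing. The agents start at rest with $\psi_k(0)\le\bar\psi$ for all $k$, where $0<\rho(\infty)<\bar\psi<\rho(0)<2$.*

On a tree there are constant rotations $A_i$ with $A_{k_2}^\top A_{k_1}=R_{k,\mathrm{des}}$. Changing the body frames by $R_i\mapsto R_iA_i^\top$ preserves the errors, speeds, torque norms and inertia bounds. We may therefore take $R_{k,\mathrm{des}}=I_3$.

Then $1-\psi_k$ is the cosine of the rotation angle between the two agents, which we call the *edge angle*. Put
$$\theta=\arccos(1-\bar\psi),\qquad\vartheta(t)=\arccos(1-\rho(t)).$$
The set $X\subset\mathbb{SO}(3)^N$ of admissible initial orientations consists of those with all edge angles at most $\theta$. Specification (3) requires all edge angles to stay below $\vartheta(t)$.

**Definition 1.** *An $m$-mode strategy is a cover of $X$ by relatively open sets $X_1,\dots,X_m$, together with measurable, locally bounded torque signals for each $\mu$ and each $R^0\in X_\mu$. The resulting nominal solutions must satisfy (3), and the map $(R^0,t)\mapsto R(t)$ of mode $\mu$ must be continuous on $X_\mu\times[0,\infty)$.*

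The *speed* and *torque* of a strategy are the suprema of $\|\omega_i(t)\|$ and $\|u_i(t)\|$ over all $i$, $t$, $\mu$ and $R^0\in X_\mu$. Let $V_m$ and $U_m$ be their infima over all $m$-mode strategies.

**Remark 1 [Controllers covered].** A controller that achieves (3), and whose solutions depend continuously on the initial orientations, gives a one-mode strategy. It may be centralized, dynamic or time varying. An example is the protocol of [1] with $\rho_{\psi_k}=\rho$ and its other parameters chosen continuously from the initial data. Modes count branches of the closed loop. A hybrid controller that switches repeatedly may have more branches than logic states.

**Problem 1.** *Determine how $V_m$ and $U_m$ depend on $\mathcal G$ and $m$, and attain these orders without knowing $J_i$, $w_i$ or $\eta_i$.*

## 4 Main Results

Fix $t_0>0$ and $\theta_1$ with $\theta<\theta_1<\vartheta(t_0)$. We will plan a motion that removes all errors by time $t_0$, with edge angles below $\theta_1$, and then track it.

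If the edges are contracted independently, their rotation rates add up along the tree. The next lemma contracts blocks of $L$ edges so that the contributions of consecutive blocks cancel, except in boundedly many modes. Put
$$Z=\mathbb S^3\times\{x\in(\mathbb R^3)^L:\ \|x_j\|\le\theta\text{ for all }j\},\qquad P(x)=E(x_1)\cdots E(x_L).$$
A point $z=(q,x)\in Z$ describes a block that starts at $q$ and ends at $q'=qP(x)$.

**Lemma 4.** *There are integers $L,\nu$ and a constant $C_0$, depending only on $\theta$ and $\theta_1$, with the following property. For every $m$ and $\mu=1,\dots,m$, there are a continuous map $y^\mu:Z\to C^2([0,1],(\mathbb R^3)^L)$, an open set $G_\mu\subset Z$, and curves $\Gamma^\mu_q:[0,1]\to\mathbb S^3$ indexed by $q\in\mathbb S^3$, such that:*

*(a) $y^\mu(z)$ runs from $x$ to $0$, and its $L$ components always have norm less than $\theta_1$;*

*(b) all $y^\mu(z)$ and $\Gamma^\mu_q$ have $C^2$ norm at most $C_0$;*

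*(c) if $z\in G_\mu$, then $P(y^\mu(z)(s))=\Gamma^\mu_q(s)^{-1}\Gamma^\mu_{q'}(s)$ for all $s$;*

*(d) each $z$ lies outside $G_\mu$ for at most $\nu$ values of $\mu$.*

**Proof.** *Paths for the ends.* Define
$$\alpha^+_q(\tau)=E\big((1-\tau)\operatorname{Log}q\big)\quad(q\ne-1),\qquad \alpha^-_q(\tau)=E\big(2\pi(1-\tau)\mathbf i\big)\,\alpha^+_{-q}(\tau)\quad(q\ne1).$$
For $\tau\in[0,1]$, both run from $q$ to $1$ with speed at most $4\pi$. Fix a smooth $\beta:[0,1]\to[0,1]$ with $\beta(0)=0$ and $\beta=1$ on $[\frac12,1]$. The curves $\Gamma^\pm_q=\alpha^\pm_q\circ\beta$ are uniformly bounded in $C^2$ for $q$ in the respective compact sets
$$A_+=\{\operatorname{Re}q\ge0\},\qquad A_-=\{\operatorname{Re}q\le\tfrac12\}.$$

For signs $\varsigma,\varsigma'$, let $Z_{\varsigma\varsigma'}=\{z:q\in A_\varsigma,\ q'\in A_{\varsigma'}\}$. A *$(\varsigma,\varsigma')$-solution* for $z$ is a $C^2$ curve $y$ that satisfies (a) and
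$$P(y(s))=\Gamma^\varsigma_q(s)^{-1}\Gamma^{\varsigma'}_{q'}(s).$$

*Local solutions.* Choose $L\ge3$ with $\theta+8\pi/L<\theta_1$, and put $\ell=4\pi/\theta$. Fix $z\in Z_{\varsigma\varsigma'}$. On $[0,L]$, let $g$ be the polygon with $g(j)=qE(x_1)\cdots E(x_j)$. Extend it to $[-\ell,L+\ell]$ by
$$g(-\ell\tau)=\alpha^\varsigma_q(\tau),\qquad g(L+\ell\tau)=\alpha^{\varsigma'}_{q'}(\tau).$$
This curve is $\theta$-Lipschitz. For $0\le j\le L$ and $0\le s\le\frac12$, set
$$g_j(s)=g\big(j+\ell\beta(s)(2j/L-1)\big).$$
Consecutive points are at distance at most $\theta(1+2\ell/L)<\theta_1$. At $s=\frac12$ they form a closed polygon based at $1$. By Lemma 1, we can continue the motion over $[\frac12,1]$ to the constant polygon, with both ends at $1$ and all sides below $\theta_1$.

On all of $[0,1]$ we now have $g_0=\Gamma^\varsigma_q$ and $g_L=\Gamma^{\varsigma'}_{q'}$. Replace the other $g_j$ by close smooth approximations with the same endpoints. The strict bounds persist, so $y_j=\operatorname{Log}(g_{j-1}^{-1}g_j)$ defines a solution for $z$.

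For $\hat z\in Z$ near $z$, with vertices $\hat q_0,\dots,\hat q_L$, use instead the end curves $\Gamma^\varsigma_{\hat q_0}$ and $\Gamma^{\varsigma'}_{\hat q_L}$, and the interior curves
$$g_j(s)\,E\big((1-s)\operatorname{Log}(g_j(0)^{-1}\hat q_j)\big).$$
On a neighborhood of $z$, this gives a family of solutions that is continuous and bounded in $C^2$.

The four sets $Z_{\varsigma\varsigma'}$ are closed and $Z$ is compact. Hence $Z$ has a finite open cover $O_1,\dots,O_h$ such that $O_l$ carries a bounded continuous family $y_{l\varsigma\varsigma'}$ of $(\varsigma,\varsigma')$-solutions whenever it meets $Z_{\varsigma\varsigma'}$. Fix a subordinate partition of unity $\phi_1,\dots,\phi_h$. None of these choices involves $m$.

*Selection by mode.* We use staggered thresholds, as in Kolmogorov–Ostrand covers [17]. Let $\mathcal F$ consist of the $\nu=h+2$ functions $\operatorname{Re}q,\operatorname{Re}q',\phi_1,\dots,\phi_h$. Define
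$$\delta=\frac1{9hm},\qquad\tau_\mu=3\mu\delta,\qquad d_\mu(z)=\min_{f\in\mathcal F}|f(z)-\tau_\mu|,\qquad G_\mu=\{d_\mu>\delta\}.$$
The intervals $[\tau_\mu-\delta,\tau_\mu+\delta]$ are disjoint, which proves (d).

Fix $\mu$. Let $\varsigma(q)=+$ if $\operatorname{Re}q>\tau_\mu$, and $\varsigma(q)=-$ otherwise. Since $0<\tau_\mu\le1/(3h)$, we have $q\in A_{\varsigma(q)}$, and there is a least index $l(z)$ with $\phi_{l(z)}(z)>\tau_\mu$. Put $\Gamma^\mu_q=\Gamma^{\varsigma(q)}_q$ and $\chi=\min\{1,d_\mu/\delta\}$, and define
$$y^\mu(z)(s)=\chi(z)\,y_{l(z)\varsigma(q)\varsigma(q')}(z)(s)+(1-\chi(z))(1-s)x.$$
The three indices are locally constant where $\chi>0$, so $y^\mu$ is continuous there. It is also continuous where $\chi=0$, because the finitely many families are bounded. That boundedness gives (b), and convexity gives (a). Finally, (c) holds because $\chi=1$ on $G_\mu$. ∎

The protocol consists of the following steps.

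**Step I-a: Choice of the mode.** For $i\ne1$, define the *edge vector* $x_i$ by $R_{\mathrm{pa}(i)}(0)^\top R_i(0)=\exp S(x_i)$ and $\|x_i\|\le\theta$. Put $x_1=0$, $q_1=1$ and $q_i=q_{\mathrm{pa}(i)}E(x_i)$.

A *marker* is a vertex whose depth is a positive multiple of $L$. For a marker $v$, let $z_v\in Z$ consist of $q_{\mathrm{pa}^L(v)}$ and the $L$ edge vectors leading from $\mathrm{pa}^L(v)$ to $v$. Call $v$ *$\mu$-bad* if $z_v\notin G_\mu$.

Let $X_\mu$ be the set of initial orientations for which every path descending from the root has at most $(\nu+1)\Lambda$ $\mu$-bad markers. Select any $\mu$ with $R(0)\in X_\mu$.

**Step I-b: The plan.** The root stays at $1$, and the other agents move in two stages.

The first stage consists of $L$ successive shifts. In one shift, each agent moves from its current planned position to that of its parent, along the shortest geodesic at constant speed, for $s\in[0,1]$. After this stage, agent $i$ has edge vector $x_{\mathrm{pa}^L(i)}$.

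In the second stage, the agents of depth at most $L$ stay at $1$. Any other agent has depth $aL+j$, with $a\ge1$ and $1\le j\le L$. If $v$ is its ancestor of depth $aL$, its edge vector is now the $j$-th edge vector of $z_v$. Let this vector follow the $j$-th component of $y^\mu(z_v)(s)$, for $s\in[0,1]$.

Run each of these $L+1$ motions during an interval of length $t_0/(L+1)$. Use a fixed smooth time change whose first two derivatives vanish at both ends. This gives $C^2$ curves $q_i^*(t)$, which we set equal to $1$ for $t\ge t_0$. Let $Q_i^*=\Pi(q_i^*)$ and $\omega_i^*=2(q_i^*)^{-1}\dot q_i^*$.

**Step II-a: Reference velocities.** Fix $\varepsilon>0$ with $2\varepsilon\le\min\{\vartheta(t_0)-\theta_1,\vartheta(\infty)\}$. Put $Q_i=R_1^\top R_i$, and write $\widetilde R_i=Q_i^{*\top}Q_i=\exp S(\zeta_i)$. Note that $\zeta_i(0)=0$. For $\|\zeta_i\|<\varepsilon$, define
$$\omega_{i,\mathrm{des}}=\widetilde R_i^\top\omega_i^*-\Phi_\varepsilon(\zeta_i).\tag{4}$$

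**Step II-b: Torques.** As in the two-level design of [1], let $e_i=\widetilde\omega_i-\omega_{i,\mathrm{des}}$ and $\varrho_i=2\|e_i(0)\|+1$. Apply
$$u_i=-\Phi_{\varrho_i}(e_i).\tag{5}$$

**Remark 2 [Information and constants].** The protocol uses no model parameters and no inertial frame. Unlike that of [1], it needs communication. The initial edge vectors and the mode are exchanged once, and each agent then receives $Q_{\mathrm{pa}(i)}(t)$ from its parent. The constants $\nu$ and $C_0$ come from compactness. They depend on the initial margin, and we do not estimate them.

### 4.1 Stability Analysis

**Theorem 1.** *Let Assumption 1 hold, and let $\mathcal G$ be any tree and $m\ge1$. The sets $X_1,\dots,X_m$ of Step I-a form an open cover of $X$. For $R(0)\in X_\mu$, the closed loop (2), (4), (5) in mode $\mu$ has a unique global solution. It satisfies (3) and*
$$\|\omega_i(t)\|\le C(1+\lambda_m),\qquad\|u_i(t)\|\le C(1+\lambda_m)^2$$
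*for all $i$ and $t$. The constant $C$ depends only on $\rho,\bar\psi,\underline J,\bar J,\bar w,\bar\eta$. On the nominal system, the protocol is an $m$-mode strategy.*

**Proof.** Below, $C$ denotes various constants with the stated dependence.

*The cover.* Each $X_\mu$ is open, because $G_\mu$ is open and each $z_v$ is continuous in $R(0)$. By Lemmas 3 and 4(d), there are at most $\nu(m-1)\Lambda$ pairs $(v,\mu)$ in which $v$ is a tall $\mu$-bad marker. Some mode therefore has at most $\nu\Lambda$ tall bad markers. A descending path contains at most $\Lambda$ markers that are not tall, so $R(0)\in X_\mu$ for this mode.

*The plan.* During a shift, the relative quaternion of an edge is $E(sx')E((1-s)x)$. Here $x$ and $x'$ are the edge vectors of the child and the parent at the start of that shift. The edge angles thus stay at most $\theta$ in the first stage. In the second stage they stay below $\theta_1$, by Lemma 4(a).

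In the first stage, the first two derivatives of $q_i^*$ are bounded by $C$. For the second stage, consider an agent of depth $aL+j$, whose ancestors of depths $L,\dots,aL$ are $v_1,\dots,v_a$. Its planned position is
$$P\big(y^\mu(z_{v_1})\big)\cdots P\big(y^\mu(z_{v_{a-1}})\big)\cdot\Big[E\big(y^\mu_1(z_{v_a})\big)\cdots E\big(y^\mu_j(z_{v_a})\big)\Big].\tag{6}$$
At most $b=(\nu+1)\Lambda$ of these markers are bad.

Each block starts where the preceding one ends. By Lemma 4(c), every maximal run of factors $P(\cdot)$ with good markers telescopes to a product $(\Gamma^\mu_q)^{-1}\Gamma^\mu_{\tilde q}$. There are at most $b+1$ such runs. Counting the bracket as one factor, (6) is therefore a product of at most $3(b+1)$ curves of unit quaternions, each with $C^2$ norm at most $C$. The product rule gives
$$\|\omega_i^*\|\le C\Lambda,\qquad\|\dot\omega_i^*\|\le C\Lambda^2.\tag{7}$$

*Tracking.* On the open set where all $\|\zeta_i\|<\varepsilon$ and $\|e_i\|<\varrho_i$, the closed loop is continuous in time and locally Lipschitz in the state. Consider its maximal solution there. Since $e_i(0)=\eta_i(0)$, we have $\|e_i-\eta_i\|\le3\bar\eta+1$. At the root, $\omega_{1,\mathrm{des}}=0$, so $\omega_1=e_1-\eta_1$.

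Differentiation gives $\dot{\widetilde R}_i=\widetilde R_iS(\Omega_i)$, where
$$\Omega_i=\omega_i-Q_i^\top\omega_1-\widetilde R_i^\top\omega_i^*=-\Phi_\varepsilon(\zeta_i)+(e_i-\eta_i)-Q_i^\top(e_1-\eta_1).$$
In exponential coordinates, $\zeta_i^\top\dot\zeta_i=\zeta_i^\top\Omega_i$ and $\|\dot\zeta_i\|\le C\|\Omega_i\|$. By (1), $\|\Phi_\varepsilon(\zeta_i)\|\le6\bar\eta+2$. Hence $\Omega_i$ and $\frac d{dt}\Phi_\varepsilon(\zeta_i)$ are bounded by $C$. Together with (7), this yields
$$\|\omega_i\|\le C\Lambda,\qquad\|\dot\omega_{i,\mathrm{des}}\|\le C\Lambda^2.$$

Next, $\dot e_i=J_i^{-1}u_i+f_i$, where
$$f_i=J_i^{-1}(w_i-\omega_i\times J_i\omega_i)+\dot\eta_i-\dot\omega_{i,\mathrm{des}},\qquad\|f_i\|\le C\Lambda^2.$$
It follows that $e_i^\top\dot e_i\le\|e_i\|(C\Lambda^2-\|u_i\|/\bar J)$. Since $\|u_i(0)\|\le1$, inequality (1) gives $\|u_i\|\le C\Lambda^2$. Both barriers and all velocities are bounded, so the solution is global.

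Each edge angle exceeds its planned value by less than $2\varepsilon$. It is thus below $\theta_1+2\varepsilon\le\vartheta(t)$ for $t\le t_0$, and below $2\varepsilon\le\vartheta(t)$ afterwards. This proves (3).

Finally, the plan of each mode depends continuously on $R(0)$ in the $C^2$ norm. Continuous dependence of solutions on parameters and initial data gives the last assertion. ∎

### 4.2 Optimality Analysis

A body can spin quickly with no torque, so a lower bound on speed does not give the right bound on torque. We also need the fact that a body cannot visit many prescribed attitudes by coasting.

**Lemma 5.** *Every nonempty open set $O\subset\mathbb{SO}(3)$ contains a finite set $F$ with the following property, for some $c_F>0$. Let $R'\in\mathbb{SO}(3)$. If a nominal agent passes through all points of $R'F$ during a time interval $I$, then $\sup_I\|u\|\ge c_F\underline J/|I|^2$.*

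**Proof.** The polynomials of degree at most two in the entries of $R$ form a finite-dimensional space of analytic functions on $\mathbb{SO}(3)$. Only the zero function vanishes on $O$, so the same holds for some finite $F\subset O$.

Let $\xi$ be a unit vector, and let $B$ be a traceless symmetric matrix of spectral norm one. The function $f(R)=\xi^\top RBR^\top\xi$ is not constant on $\mathbb{SO}(3)$, and hence is not constant on $F$. By compactness, its oscillation on $F$ is at least some $\kappa_F>0$, independent of $\xi$ and $B$. In particular, $F$ has diameter $d_F>0$.

By left invariance we may take $R'=I_3$. Choose $B$ as above so that $J^{-1}$ is a linear combination of $I_3$ and $B$. The momentum $h=J\omega$ satisfies $\dot h=h\times J^{-1}h+u$. Therefore
$$\tfrac d{dt}(Rh)=Ru,\qquad\tfrac d{dt}(h^\top Bh)=2h^\top Bu.\tag{8}$$

Put $M=\int_I\|u\|\,dt$, and let $H=\max_I\|h\|$ be attained at $t_1$. Since the agent visits all of $F$, we have $H\ge\underline Jd_F/|I|$. Take $\xi=R(t_1)h(t_1)/H$.

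The first identity in (8) gives $\|R^\top\xi-h/H\|\le M/H$ on $I$. Both vectors have norm at most one, so $|f(R)-h^\top Bh/H^2|\le2M/H$. By the second identity, $h^\top Bh/H^2$ oscillates by at most $2M/H$. Thus $\kappa_F\le6M/H$, and the claim holds with $c_F=\kappa_Fd_F/6$. ∎

**Theorem 2.** *Let Assumption 1 hold. There are $c,C>0$, depending only on $\rho,\bar\psi,\underline J,\bar J$, such that for every tree and every $m\ge1$,*
$$c(1+\lambda_m)\le V_m\le C(1+\lambda_m),\qquad c(1+\lambda_m)^2\le U_m\le C(1+\lambda_m)^2.\tag{9}$$
*For every $T>0$,*
$$V_m\ge\frac{\lambda_m(\theta-\vartheta(T))-2\pi}{2T}.\tag{10}$$
*Moreover, if $\sigma=\max_{t>0}(\theta-\vartheta(t))/t$ is attained at $T_*$, then*
$$\frac{\sigma D}2-\frac\pi{T_*}\le V_1\le\sigma\Big\lceil\frac D2\Big\rceil.\tag{11}$$

**Proof.** The upper bounds in (9) follow from Theorem 1. For the lower bounds, consider an $m$-mode strategy with speed $V$ and torque $U$. Fix $T$ with $\vartheta(T)<\theta$, since (10) is trivial otherwise.

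*One edge.* Let an edge start at angle $\theta$. Its two agents must together rotate through at least $\theta-\vartheta(T)$ by time $T$. By (8), $\|\omega_i(t)\|\le Ut/\underline J$. Hence
$$\theta-\vartheta(T)\le\min\{2VT,\ UT^2/\underline J\}.\tag{12}$$
This proves the lower bounds in (9) when $\lambda_m$ is below any fixed threshold.

*A family of initial conditions.* Put $r=\lambda_m$ and $n=\lfloor r\theta/2\pi\rfloor$. If $n=0$, then (10) is trivial and (12) applies, so assume $n\ge1$. Choose edge-disjoint paths $\mathcal P_1,\dots,\mathcal P_m$ with $r$ edges each, and give each a direction.

For $\mathbf a\in\mathcal M$, assign to the $k$-th edge of $\mathcal P_\mu$ the relative quaternion
$$\gamma_{a^\mu}\big(\tfrac{k-1}r\big)^{-1}\gamma_{a^\mu}\big(\tfrac kr\big).$$
Assign $1$ to the remaining edges, and put $q_1=1$. Because $\mathcal G$ is a tree, this defines quaternions $q_i(\mathbf a)$, continuously in $\mathbf a$. Neighbors are at distance at most $2\pi n/r\le\theta$. The projected configuration $R^0(\mathbf a)$ therefore lies in $X$, and the open sets $\mathcal M_\mu=\{\mathbf a:R^0(\mathbf a)\in X_\mu\}$ cover $\mathcal M$.

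*The homotopy generated by the strategy.* For $\mathbf a\in\mathcal M_\mu$, lift the solution of mode $\mu$ to curves $q_i(t)$ starting at $q_i(\mathbf a)$. These lifts are jointly continuous in $(\mathbf a,t)$. The distance between neighboring lifts starts below $\pi$, and by (3) it cannot reach $\pi$. It therefore equals the edge angle.

Let $i_0,\dots,i_r$ be the vertices of $\mathcal P_\mu$. Traverse the following three curves on the successive thirds of $[0,1]$:

- the track of agent $i_0$ from time $0$ to time $t$;
- the polygon $q_{i_0}(t),\dots,q_{i_r}(t)$;
- the track of agent $i_r$ from time $t$ back to time $0$.

Multiply the result on the left by $q_{i_0}(0)^{-1}$, and call it $c^\mu_{\mathbf a,t}$. This curve runs from $1$ to $(-1)^n$.

For $t=0$, the curve is defined for all $\mathbf a\in\mathcal M$. Up to reparametrization, it is the polygon inscribed in $\gamma_{a^\mu}$. Each side and the corresponding arc of $\gamma_{a^\mu}$ lie in the open hemisphere centered at their common starting point. Normalized linear interpolation thus gives a homotopy from the family $c^\mu_{\mathbf a,0}$ to the family $\gamma_{a^\mu}$, with fixed endpoints.

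Take a partition of unity $\phi_\mu$ with supports in $\mathcal M_\mu$, and put $\chi_\mu=\min\{1,m\phi_\mu\}$. At each $\mathbf a$, some $\chi_\mu$ equals one. For $0\le s\le1$, the curves $c^\mu_{\mathbf a,\,s\chi_\mu(\mathbf a)T}$ form a continuous homotopy on all of $\mathcal M$. Apply Lemma 2 at $s=1$, and then choose $\mu$ with $\chi_\mu(\mathbf a)=1$. We obtain:

$(\ast)$ *For every itinerary, there are $\mu$ and $\mathbf a\in\mathcal M_\mu$ such that $c^\mu_{\mathbf a,T}$ visits its points in order.*

*Speed.* Apply $(\ast)$ to $z_j=(-1)^{j-1}\mathbf i$. The resulting curve has length at least $\pi+2\pi(n-1)+\pi=2\pi n$. Its polygon has length at most $r\vartheta(T)$, and each track has length at most $VT$. Hence
$$2VT+r\vartheta(T)\ge2\pi n\ge r\theta-2\pi.$$
This is (10). With (12), it gives the lower bound on $V_m$ in (9).

*Torque.* Choose $\delta\in(0,\pi/2)$ so small that
$$\kappa=\frac\theta{2\pi}-\frac{\vartheta(T)}{2\pi-2\delta}>0.$$
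Apply Lemma 5 to the projection of the open ball of radius $\delta$ about $\mathbf i$, and let $p=|F|$. Let $b_1,b_2,\dots$ be a $p$-periodic sequence in this ball whose projections run through $F$. The points $z_j=(-1)^{j-1}b_j$ form an itinerary, and $d(z_j,z_{j+1})\ge2\pi-2\delta$.

Apply $(\ast)$ to this itinerary. The polygon accounts for at most $1+r\vartheta(T)/(2\pi-2\delta)$ of the $n$ visits. The two tracks therefore account for at least $\kappa r-2$ visits, and one track contains at least $\kappa r/2-1$ consecutive ones.

For $r$ above a fixed threshold, these contain at least $\kappa r/(4p)$ disjoint groups of $p$ consecutive visits. The groups occupy nonoverlapping subintervals of $[0,T]$, so one of them lasts at most $4pT/(\kappa r)$. During that group, the agent passes through all of $R_{i_0}(0)F$. By Lemma 5,
$$U\ge c_F\,\underline J\Big(\frac{\kappa r}{4pT}\Big)^2.$$
With (12), this completes the proof of (9).

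*The constant for one mode.* The lower bound in (11) is (10) at $T=T_*$. For the upper bound, take $\sigma'>\sigma$ and define on $\mathbb R$
$$g_0(t)=\min\{1,\max\{0,1-\sigma't/\theta\}\}.$$
The function $\vartheta-\theta g_0$ is positive on $[0,\infty)$ and has a positive limit, so its infimum is positive. Convolve $g_0$ with a narrow mollifier supported in the positive half-line. This gives a smooth $g$ with $g=1$ near $0$, $0\le\theta g<\vartheta$ and $\theta|\dot g|\le\sigma'$.

Root the tree at a center, keep the root at rest, and let each edge vector follow $g(t)x_i$. The nominal model (2) determines the required torques. The motion starts at rest, depends continuously on the initial orientations, and satisfies (3). Its speed is at most $\sigma'\lceil D/2\rceil$. Letting $\sigma'\downarrow\sigma$ proves (11). ∎

For continuous controllers, the lower bounds do not depend on the transient constraints.

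**Proposition 1.** *Let $T>0$ and $0\le\theta'<\theta<\pi$. Suppose that the nominal solutions of a controller, started at rest, are continuous on $X\times[0,T]$ and have all edge angles at most $\theta'$ at time $T$. Then its worst-case speed and torque on $[0,T]$ satisfy*
$$V\ge\frac{D(\theta-\theta')-4\pi}{2T},\qquad U\ge\frac{c'\underline JD^2}{T^2},$$
*where $c'>0$ depends only on $\theta$ and $\theta'$.*

**Proof.** Take a longest path $i_0,\dots,i_D$ and root the tree at $i_0$. The set $X'=\{R^0\in X:R^0_{i_0}=I_3\}$ is a product of balls. Lift its configurations as in Step I-a, and lift the solutions that start from them.

Lift the polygon $R_{i_0}(T),\dots,R_{i_D}(T)$ starting at $q_{i_0}(T)$. It ends at $\pm q_{i_D}(T)$, and the sign is constant on the connected set $X'$. If the sign is negative, append the curve $s\mapsto-q_{i_D}(T)E(2\pi s\mathbf i)$, which has length $2\pi$. Adding the two tracks gives a continuous family of curves $c$ from $1$ to $q_{i_D}(0)$.

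Let $c^0$ be the family of initial polygons. The pointwise quotient $c\,(c^0)^{-1}$ maps the contractible set $X'$ into the loops of $\mathbb S^3$ based at $1$. That loop space is path connected, so the quotient is homotopic to the constant loop. Hence $c$ and $c^0$ are homotopic as families with fixed endpoints.

Restrict this homotopy to the initial conditions $R^0(\mathbf a)$, with $m=1$ and $r=D$. Lemma 2 again yields $(\ast)$. The speed and torque arguments above now apply with $D\theta'+2\pi$ in place of $r\vartheta(T)$. Inequality (12), with $\theta'$ in place of $\vartheta(T)$, covers the torque bound for small $D$. ∎

**Remark 3 [Planar rotations].** Suppose that the agents can rotate only about one common principal axis. The signed edge angles along a longest path may initially sum to $D\theta$, and their sum must be below $D\vartheta(T_*)$ at time $T_*$. Every controller then needs speed at least $\sigma D/2$ and torque at least $\underline J\sigma D/T_*$. The motion $g(t)x_i$ attains both orders, so modes do not change the order of the effort in the plane. By (11), continuous controllers on $\mathbb{SO}(3)$ gain at most an additive constant in speed from the two extra axes.

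## 5 Examples

The following consequences of Theorem 2 are analytical, and no simulation is involved.

For a chain of $N$ agents and $m<N$, the optimal speed has order $N/m$ and the optimal torque has order $(N/m)^2$. The effort can be kept bounded as $N$ grows exactly when $m$ is at least proportional to $N$. The mode can then still be encoded in about $\log_2N$ bits for the whole network.

For a star of $s\ge2$ arms with $\ell$ edges each, $\ell\le\lambda_m\le2\ell$ for all $m\le s$. The first $s$ modes therefore improve the effort by at most a constant factor.

Finally, take the function $\rho(t)=1.89e^{-1.5t}+0.1$ used in the simulation of [1], and let $\bar\psi=1.9$. Then $\theta>2.690$ and $\vartheta(0.5)<1.564$. By (10), on a chain of $101$ agents, every continuous controller that meets this specification spins some agent faster than $106$ rad/s from some admissible initial condition.

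## 6 Conclusions and Future Work

For a tree of rigid bodies that start at rest, a fixed margin inside a common shrinking funnel, the least worst-case effort is governed by the number $\lambda_m$. The speed has order $1+\lambda_m$ and the torque has order $(1+\lambda_m)^2$. In particular, no tuning of a continuous protocol meets a fixed torque limit on trees of large diameter, while one discrete choice at the initial time removes the growth.

Three questions remain open. We have not found the leading constant of $V_m$ for $m\ge2$, nor the dependence of the constants on a vanishing initial margin. We also do not know whether the optimal orders can be attained without communication.
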